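# Asymptotically optimal seven-point preconditioning of GMRES for a sixth order compact approximation of the weakly damped Helmholtz equation in a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sixth order compact scheme for the Helmholtz equation permits grids on which its second order preconditioner is heavily polluted. We ask what this costs, and which wave number the preconditioner should use. We treat the Dirichlet problem in the unit cube with $k^2=\kappa^2+ia\kappa$, where $a>0$ is fixed, on grids with $1\le\varphi=\kappa^3h^2\le\kappa^{7/10}$. Iterations are counted for the worst right hand side, large $\kappa$, and small tolerances $\varepsilon\ge\exp(-\kappa^{1/50})$. As $\varphi\to\infty$ and $\varepsilon\to0$, the least number of GMRES iterations over all complex shifts of the seven-point Laplacian is asymptotic to
$$\frac{e}{36\pi a}\,\varphi\log\varphi\,\log\frac1\varepsilon ,$$
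and an explicit shift attains this. The logarithm of $\varphi$ is caused by the anisotropy of the stencil, and it can be removed by passing to the normal equations. With the true wave number in the preconditioner, the count has the exact order $\varphi^2\log(1/\varepsilon)$. In that case refining the grid lowers the order of the total work until the preconditioner itself is free of pollution. For real $k$, small $kh$ and the true wave number, we show that GMRES can stagnate for a number of steps proportional to $k^{15/4}h^2$.

**Keywords:** Helmholtz equation · compact schemes · lower order preconditioning · GMRES · complex shift · numerical dispersion

## 1 Introduction

A high order discretization can often be implemented by using an existing low order solver as a preconditioner (see e.g. [17]). Gryazin [13] applied this strategy to Sutmann's sixth order compact scheme [19] for the Helmholtz equation, with the seven-point scheme as the preconditioner. He used GMRES and a stationary iteration, the Simplified Krylov Subspace (SKS) method, and observed that both become faster as the grid is refined.

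For fixed $k$, he proved a convergence factor $O(h^2)$ in one dimension and gave a grid independent factor in three dimensions. Gryazin, Gonzales and Li [14] extended the one-dimensional estimate to all even orders. These estimates describe grids so fine that the preconditioner is already accurate.

Our model problem is
$$\nabla^2u+k^2u=f\ \text{ in }\Omega=(0,1)^3,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
By the usual pollution rule [2], a scheme of order $p$ needs $|k|^{p+1}h^p$ to stay bounded. The sixth order scheme therefore allows $h\asymp|k|^{-7/6}$, while the seven-point scheme needs $h\asymp|k|^{-3/2}$. Between these scales the preconditioner has a large phase error. How much of the advantage of the sixth order scheme survives the iteration, and what is the best that a seven-point solver can do?

Except in Section 3.5, we assume
$$k^2=\kappa^2+ia\kappa,\qquad a>0\text{ fixed},\qquad 1\le\varphi:=\kappa^3h^2\le\kappa^{7/10}. \tag{2}$$
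Thus $\operatorname{Im}k\approx a/2$, as in the lossy test problem of [13], and $\varphi$ is proportional to the phase error of the preconditioner across the cube. The grid $h\asymp\kappa^{-7/6}$ has $\varphi\asymp\kappa^{2/3}$, so (2) covers the whole range between the two pollution rules.

Shifts of the wave number have a long history. Complex shifted preconditioners were proposed by Erlangga, Vuik and Oosterlee [8]. Van Gijzen, Erlangga and Vuik [10] located their spectra by Möbius maps, an idea that we also use. Gander, Graham and Spence [9], and Graham, Pembery and Spence [11], proved $k$-independent convergence when the shift or the change of coefficients is small. In these works the system and the preconditioner share one discretization. Real shifts are used for dispersion correction in [4], and the dispersion of coarse and fine grids is matched in [18, 20]. Yovel and Treister [20] note that anisotropy limits a real shift, and they combine real and complex shifts in experiments.

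The closest general result is due to Chen, Epperly, Mahoney, Meyer and Urschel [3]. They determine the complexity of GMRES over all normal matrices with a given condition number and angular gap in the spectrum, and compare it with the normal equations. Their lower bounds concern the worst matrix in a class. Here the matrices are prescribed, and the lower bound must hold for every shift. We know of no earlier sharp iteration count for this pair of schemes when $\varphi$ is large.

The main result, Theorem 1, shows that under (2) an asymptotically optimal replacement for $k^2$ in the preconditioner is
$$\sigma_*=\kappa^2-\frac{\kappa\varphi}{18}+i\,\frac{\kappa\varphi\log\varphi}{18\pi}. \tag{3}$$
The imaginary part exceeds the dispersion error by a logarithmic factor, although the preconditioner is inverted exactly. The reason is geometric. Each direction of propagation produces its own circle of eigenvalues, and these circles form a reentrant corner next to the origin. A larger shift opens the corner, but also moves it closer to the origin. The shift (3) balances the two effects.

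Section 2 contains the estimates for functions of one variable that we need. Section 3 describes the spectrum and proves the convergence theorems. Section 4 compares the costs of the resulting methods.

## 2 A one-dimensional approximation problem

Consider unrestarted GMRES in exact arithmetic for a normal matrix with spectrum $\Sigma$. Its residuals satisfy [12, 15]
$$\rho_n:=\max_{r_0\ne0}\frac{\|r_n\|_2}{\|r_0\|_2}=\min_{\deg p\le n,\ p(0)=1}\ \max_{\zeta\in\Sigma}|p(\zeta)|. \tag{4}$$
After a Möbius change of variable, the relevant eigenvalues will lie near the real line, and $p$ will become a rational function. Poles are always counted with multiplicity.

**Lemma 1.** *Let $f\not\equiv0$ be a rational function with $M=\sup_{\mathbb R}|f|<\infty$.*

*(a) If $X$ is not a pole, then*
$$|f(X)|\le M\exp\Big(2|\operatorname{Im}X|\sum_w\frac{|\operatorname{Im}w|}{|X-w|^2}\Big),$$
*where $w$ runs over the poles on the same side of $\mathbb R$ as $X$.*

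*(b) Suppose that all poles satisfy $|w|\le L$ and that $f=O(|X|^{-m})$ at infinity, $m\ge1$. Let $s$ be the sum of $|\operatorname{Im}w|$ over all poles. Then $M$ is attained at a real point $X_*$ with $|X_*|\le2Le^{4s/(mL)}$.*

*Proof.* For (a), apply the maximum principle in the half-plane to $f\prod_w(X-w)/(X-\bar w)$, and use $|X-\bar w|^2=|X-w|^2+4\operatorname{Im}X\operatorname{Im}w$.

By (a), $|f|\le Me^{4s/L}$ on $|X|=2L$. The maximum principle for $X^mf$ gives $|f|\le Me^{4s/L}(2L/|X|)^m$ outside this circle, which proves (b). ∎

The next lemma passes from a discrete set to a line. It combines the classical sampling argument (cf. [6]) with a weight that suppresses the part of the line that is not sampled. Put $K=16e^{12}$.

**Lemma 2.** *Let $0<\ell\le L$ and $n\ge1$. Let $q,\omega$ be rational, with $|\omega|\le1$ on $\mathbb R$ and $f:=q\omega^n=O(|X|^{-n})$ at infinity. Assume that $\omega$ has at most $3$ poles and $f$ at most $3n$, all in $\{|X|\le2L,\ |\operatorname{Im}X|\ge\ell/2\}$. If every point of $[-KL,KL]$ is within $\ell/(Kn)$ of a complex point where $|q|\le\rho$, then $|f|\le4\rho$ on $\mathbb R$.*

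*Proof.* By Lemma 1(b), $M=\sup_{\mathbb R}|f|$ is attained at some $X_*$ with $|X_*|\le4e^{12}L$. If $|\operatorname{Im}X|\le t\ell/n$ with $t\le1/4$, every pole satisfies $|X-w|\ge|\operatorname{Im}w|/2$. The exponent in Lemma 1(a) is then at most $48t$, both for $f$ and for $\omega^n$.

Hence $|f|\le e^{12}M$ on the disc of radius $\ell/(4n)$ about $X_*$. At a sample point $X$ within $\ell/(Kn)$ of $X_*$, the Schwarz lemma gives $|f(X)-f(X_*)|\le8e^{12}M/K=M/2$. Also $|f(X)|\le e^{48/K}\rho\le2\rho$. Thus $M\le4\rho$. ∎

Now let $0<a<\beta$ and $0<\theta_2<\theta_1<\pi$. The map
$$y=\frac{\beta\zeta-a}{\zeta-1} \tag{5}$$
sends $\zeta=0,\infty$ to $y=a,\beta$. Let $S$ be the domain of the $\zeta$-sphere on which $\theta_1-\pi<\arg y<\theta_2$, and put
$$\alpha=\theta_1-\theta_2,\qquad\gamma=\frac{\pi}{\pi-\alpha},\qquad\xi=(a/\beta)^\gamma .$$
The function $(ye^{-i\theta_2})^\gamma$ maps $S$ onto a half-plane. Therefore the Green function of $S$ with pole at $\zeta=\infty$ has, at $\zeta=0$, the value
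$$g=\frac12\log\Big(1+\frac{4\xi\sin^2(\gamma\theta_2)}{(1-\xi)^2}\Big). \tag{6}$$

Part (a) of the following lemma is the source of the logarithm in our main result. Part (b) is the standard use of Faber polynomials (see [3, 5]).

**Lemma 3.** *(a) If $\beta>ea$, then*
$$g\le\frac{2\pi a}{e\,\beta(\cot\theta_2-\cot\theta_1)\,(1-a/\beta)^2\,(\log(\beta/a)-1)} .$$

*(b) If $\theta_1+\theta_2=\pi$ and $\alpha\le\pi/2$, then for every $n$ there is a polynomial $p$ of degree at most $n$ with $p(0)=1$ and $|p|\le9e^{-2n\xi}$ outside $S$.*

*Proof.* (a) We have $\gamma\theta_2+\gamma(\pi-\theta_1)=\pi$, and $(\sin t)/t$ decreases on $(0,\pi]$. Hence
$$\sin^2(\gamma\theta_2)\le\gamma^2\sin\theta_1\sin\theta_2=\frac{\gamma^2\sin\alpha}{\cot\theta_2-\cot\theta_1}.$$
With $t=\gamma-1$ we have $\gamma^2\sin\alpha\le\gamma^2\alpha=\pi\gamma t\le\pi te^t$. It follows that
$$\xi\gamma^2\sin\alpha\le\frac{\pi a}{\beta}\,te^{-t(\log(\beta/a)-1)}\le\frac{\pi a}{e\beta(\log(\beta/a)-1)} .$$
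It remains to use $g\le2\xi\sin^2(\gamma\theta_2)/(1-a/\beta)^2$.

(b) Here $\gamma\theta_2=\pi/2$, so $g=\log\frac{1+\xi}{1-\xi}\ge2\xi$. The complement of $S$ is a union of two closed discs. Its boundary consists of two arcs, each turning through $\pi+\alpha$, and two corners, each turning through $-\alpha$. Its total rotation is therefore $V=2\pi+4\alpha\le4\pi$.

On a closed Jordan region whose boundary has total rotation $V$, the Faber polynomials satisfy $|\mathcal F_n|\le V/\pi$ (see [7]). Let $\Phi$ be the exterior conformal map, so that $|\Phi(0)|=e^g$. The function $\mathcal F_n-\Phi^n$ is holomorphic in $S$ and bounded by $5$ on its boundary. Thus $|\mathcal F_n(0)|\ge e^{ng}-5$. Take $p=\mathcal F_n/\mathcal F_n(0)$ if $e^{ng}\ge9$, and $p=1$ otherwise. ∎

## 3 The three-dimensional problem

### 3.1 The compact scheme and its preconditioners

Let $h=1/(N+1)$ and $z=k^2h^2$. Let $T_1,T_2,T_3$ be the undivided second differences in the three directions, with zero boundary values. The sixth order scheme [13, 19] for (1) is $AU=F$, where
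$$A=\sum_jT_j+\frac16\Big(1+\frac z{30}\Big)\sum_{j<l}T_jT_l+\frac1{30}T_1T_2T_3+\Big(z-\frac{z^2}{12}+\frac{z^3}{360}\Big)I .$$
We precondition on the right by a nonsingular matrix
$$P_\sigma=T_1+T_2+T_3+\sigma h^2I,\qquad\sigma=\kappa^2+\kappa(\mu+i\beta),\quad\mu,\beta\in\mathbb R .$$
Up to a scalar factor, these are all constant seven-point stencils with the symmetries of the cube and a nonzero off-centre weight. The preconditioner of [13] has $\sigma=k^2$.

All these matrices are diagonal in the orthonormal sine basis, so $AP_\sigma^{-1}$ is normal. We write $\rho_n(\sigma)$ for its quantity (4).

For a mode $(m_1,m_2,m_3)\in\{1,\dots,N\}^3$, put $s_j=s(m_j)$, where $s(m)=\sin^2(\pi mh/2)$. Let $E_1,E_2,E_3$ be the elementary symmetric functions of $s_1,s_2,s_3$, and define
$$x=\kappa-\frac{4E_1}{\kappa h^2},\qquad D=\frac1{\kappa h^2}\Big[\frac83\Big(1+\frac z{30}\Big)E_2-\frac{32}{15}E_3-\frac{z^2}{12}+\frac{z^3}{360}\Big],\qquad d=\operatorname{Re}D. \tag{7}$$
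After division by $\kappa h^2$, the eigenvalues of $A$ and $P_\sigma$ are
$$\Lambda=x+ia+D,\qquad\Lambda^p=x+\mu+i\beta .$$
The eigenvalues of $AP_\sigma^{-1}$ are $\zeta=\Lambda/\Lambda^p$.

Below, $c,C$ are positive constants depending only on $a$ and on auxiliary parameters that have been fixed. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly under (2). In Theorem 1 and Proposition 1 it refers to $\varphi\to\infty$, which forces $\kappa\to\infty$. Note that $\kappa^2h^2=\varphi/\kappa\le\kappa^{-3/10}$, and that $s(m+1)-s(m)\asymp h^2m$ for $1\le m\le\kappa$.

### 3.2 Location of the eigenvalues

**Lemma 4.** *For large $\kappa$ the following statements hold.*

*(a) Every mode has $a-o(1)\le\operatorname{Im}\Lambda\le2a$ and $d\ge-(1+o(1))\varphi/12$.*

*(b) If $x\ge-\kappa^{9/10}$, then $d\le-(1+o(1))\varphi/36$ and $\operatorname{Im}D=O(\varphi/\kappa)$.*

*(c) If $|x|\ge\kappa^{9/10}$, then $1/4\le(x+d)/x\le1+o(1)$.*

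*Proof.* Since $0<s_j<1$, we have $3E_3\le E_2\le E_1^2/3\le E_1\le3$. Formula (7) then gives
$$\operatorname{Im}D=\tfrac{4a}{45}E_2+O(\varphi/\kappa),\qquad -o(\varphi)\le d+\frac\varphi{12}\le(1+o(1))\frac{\varphi}{18}\Big(1-\frac x\kappa\Big)^2+o(\varphi).$$
As $x<\kappa$, this proves (a) and (b). It also gives $d=O(\varphi)$ for $|x|\le10\kappa$, which proves (c) in that range. For $x<-10\kappa$, use $E_2\le E_1$ to get
$$-\varphi\le d\le\tfrac23(1+o(1))(\kappa+|x|)\le\tfrac34|x|.\qquad∎$$

The values $-\varphi/12$ and $-\varphi/36$ correspond to waves along an axis and along a diagonal of the cube. All intermediate values occur, with finely spaced $x$.

**Lemma 5.** *Fix $\delta'>0$. If $\kappa$ is large, $|x^*|\le\kappa^{4/5}$ and $-\frac1{12}+\delta'\le d^*/\varphi\le-\frac1{36}-\delta'$, then some mode satisfies*
$$|x-x^*|+|D-d^*|\le C\kappa^{-3/10}.$$

*Proof.* Put $E=\kappa h^2(\kappa-x^*)/4$. Consider (7) on the segment $(s_1,s_2,s_3)=(E-2t,t,t)$, $0\le t\le E/3$. There $x=x^*$ and
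$$d=-\frac\varphi{12}+\frac{8(2tE-3t^2)}{3\kappa h^2}+o(\varphi).$$
This runs from $-\varphi/12+o(\varphi)$ to $-\varphi/36+o(\varphi)$, so $d=d^*$ at some $t\ge cE$.

Write $E-2t=s(m_1^*)$ and $t=s(m_2^*)$ with real $m_1^*,m_2^*\asymp\kappa$. Round these down to $m_1,m_2$, and consider the modes $(m_1,m_2+j,m_2-j)$. They satisfy
$$s_2+s_3=2s(m_2)+2\cos(\pi m_2h)\,s(j),\qquad s_2s_3=(s(m_2)-s(j))^2 .$$
At $j=0$ we have $0\le E-E_1\le C\kappa h^2$. Increase $j$ as long as $E_1\le E$. This stops at some $j\le C\sqrt\kappa$ with $E-E_1\le Ch^2\sqrt\kappa$, so $|x-x^*|\le C\kappa^{-1/2}$.

Compared with the point on the segment, $s_1$ and $s_2+s_3$ have changed by $O(\kappa h^2)$, and $s_2s_3$ by $O(\kappa^3h^4)$. Thus $E_2$ and $E_3$ have changed by $O(\kappa^3h^4)$, and $d$ by $O(\varphi/\kappa)$. Lemma 4(b) bounds $\operatorname{Im}D$. ∎

### 3.3 Convergence analysis: the optimal shift

**Theorem 1.** *Assume (2), let $\sigma_*$ be given by (3), and put*
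$$\Gamma=\frac{36\pi a}{e\,\varphi\log\varphi}.$$
*For each $\delta\in(0,1)$ there is $\varphi_0=\varphi_0(a,\delta)$ such that, for $\varphi\ge\varphi_0$,*
$$\rho_n(\sigma_*)\le9\,e^{-(1-\delta)\Gamma n}\qquad\text{for all }n\ge1, \tag{8}$$
*while for every $\sigma\in\mathbb C$ with $P_\sigma$ nonsingular,*
$$\rho_n(\sigma)\ge\tfrac14\,e^{-(1+\delta)\Gamma n}\qquad\text{for }1\le n\le\varphi\kappa^{1/4}. \tag{9}$$

*Proof of (8).* Here $\mu=-\varphi/18$ and $\beta=\varphi\log\varphi/(18\pi)$. Put $a'=\operatorname{Im}\Lambda$ and $d'=d-\mu$. By Lemma 4 there are $a_0=(1+o(1))a$ and $b=(1+o(1))\varphi/36$ such that every mode satisfies
$$a_0\le a'\le2a,\qquad d'\ge-b,\qquad\text{and}\quad d'\le b\ \text{ if }x\ge-\kappa^{9/10}. \tag{10}$$
Use (5) with $a_0$ in place of $a$, and take the symmetric sector
$$S=\{b\,|\operatorname{Im}y|<(\beta-2a)\operatorname{Re}y\}.$$

We claim that $S$ contains no eigenvalue. For an eigenvalue, $y(\Lambda-\Lambda^p)=\beta\Lambda-a_0\Lambda^p$, that is,
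$$y\,\big(d'-i(\beta-a')\big)=R+i\beta(a'-a_0),\qquad R=\beta(x+d)-a_0(x+\mu). \tag{11}$$
Suppose $|d'|\le b$. If the eigenvalue were in $S$, the left side of (11) would have imaginary part $d'\operatorname{Im}y-(\beta-a')\operatorname{Re}y<0$. This contradicts $a'\ge a_0$.

Otherwise $d'>b$ and $x<-\kappa^{9/10}$. Lemma 4(c) gives $R\le\beta x/4-2a_0x\le0$. By (11), $\operatorname{Re}y$ is a positive multiple of $Rd'-\beta(a'-a_0)(\beta-a')\le0$. This proves the claim.

For this sector, $\alpha=2\arctan\frac b{\beta-2a}=(1+o(1))\pi/\log\varphi$. Hence $\gamma=1+(1+o(1))/\log\varphi$, and
$$2\xi=2(a_0/\beta)^\gamma=(1+o(1))\frac{2a}{e\beta}=(1+o(1))\Gamma .$$
Now (8) follows from (4) and Lemma 3(b).

*Proof of (9).* Let $p$ attain the minimum in (4), and write $\rho=\rho_n(\sigma)$. Put
$$\delta'=\delta/400,\qquad L=\varphi\log^2\varphi,\qquad\ell=\varphi/\log^2\varphi .$$
Then $1/L=\ell/\varphi^2=o(\Gamma)$. Choose
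$$\frac{d_1}\varphi\in\Big[-\tfrac1{12}+\delta',\,-\tfrac1{12}+3\delta'\Big],\qquad\frac{d_2}\varphi\in\Big[-\tfrac1{36}-3\delta',\,-\tfrac1{36}-\delta'\Big]$$
so that $|d_j-\mu|\ge\delta'\varphi$. One endpoint of each interval has this property.

For $j=1,2$, define a Möbius coordinate $X=X_j(\zeta)$ and a function $q_j$ by
$$\zeta=\frac{X+ia}{X-w_j},\qquad w_j=d_j-\mu-i\beta,\qquad q_j(X)=p(\zeta).$$
Then $q_j(-ia)=1$, $q_j$ is bounded at infinity, and its only possible pole is $w_j$, of order at most $n$. Moreover $|\operatorname{Re}w_j|\ge\delta'\varphi$.

Given $X^*\in[-KL,KL]$, apply Lemma 5 with $x^*=X^*-d_j$ and $d^*=d_j$. It gives a mode with $\Lambda=X^*+ia+\epsilon_1$ and $\Lambda^p=X^*-w_j+\epsilon_2$, where $\epsilon_1,\epsilon_2=O(\kappa^{-3/10})$. For its eigenvalue,
$$X_j(\zeta)-X^*=\frac{w_j\epsilon_1+ia\epsilon_2-X^*(\epsilon_1-\epsilon_2)}{w_j+ia+\epsilon_1-\epsilon_2}=O(\kappa^{-3/10}\log^2\varphi),$$
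uniformly in $\sigma$. Since $n\le\varphi\kappa^{1/4}$, this is at most $\ell/(Kn)$ in modulus. So both $q_j$ satisfy the sampling hypothesis of Lemma 2. We choose the weight according to the position of the poles. Let $\omega_0(X)=(1+iX/L)^{-1}$.

*Case 1: $|w_j|\ge L$ for some $j$.* Take $\omega=(1-X^2/w_j^2)\,\omega_0^3$. Then $|\omega|\le1$ on $\mathbb R$, and $q_j\omega^n$ has no pole other than $iL$. Lemma 2 and the maximum principle in the lower half-plane give
$$4\rho\ge|\omega(-ia)|^n\ge e^{-Cn/L}.$$

*Case 2: $|w_1|,|w_2|<L$ and $\beta<\ell$.* Write $w=w_1$. If $\beta\le-\ell$, take $\omega=\omega_0$. If $|\beta|<\ell$, take
$$\omega=\frac{1-X/w}{1-X/w'}\,\omega_0,\qquad\frac1{w'}=\operatorname{Re}\frac1w-\frac{i\ell}{|w|^2}.$$
In the latter situation $|\operatorname{Im}(1/w)|\le|\operatorname{Im}(1/w')|$, so $|\omega|\le1$ on $\mathbb R$. Since $\ell=o(|\operatorname{Re}w|)$, we also have $|w'|=(1+o(1))|w|$ and $\operatorname{Im}w'=(1+o(1))\ell$. Finally, $|1+ia/w|$ and $|1+ia/w'|$ are both $1+O(\ell/\varphi^2)$.

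In both situations Lemma 2 applies, and $q_1\omega^n$ has no pole in the lower half-plane. Again $4\rho\ge|\omega(-ia)|^n\ge e^{-Cn/L}$.

*Case 3: $|w_1|,|w_2|<L$ and $\beta\ge\ell$.* Lemma 2 gives $|q_j\omega_0^n|\le4\rho$ on $\mathbb R$ for both $j$. In the variable (5),
$$X_j=-iy+(d_j-\mu)\frac{y-a}{\beta-a}.$$
Define $\theta_j\in(0,\pi)$ by $\cot\theta_j=(d_j-\mu)/(\beta-a)$. Then $\operatorname{Im}X_j<0$ is equivalent to $\theta_j-\pi<\arg y<\theta_j$. The intersection of these two half-planes is the domain $S$ of Section 2.

Consider
$$G(\zeta)=p(\zeta)\,\omega_0(X_1(\zeta))^n\,\omega_0(X_2(\zeta))^n .$$
Since $|\omega_0|\le1$ in the closed lower half-plane, $|G|\le4\rho$ on $\partial S$. The only singularity of $G$ in $S$ is a pole of order at most $n$ at $\zeta=\infty$. The maximum principle therefore gives
$$(1+a/L)^{-2n}=|G(0)|\le4\rho\,e^{ng},$$
with $g$ as in (6). Now
$$\beta(\cot\theta_2-\cot\theta_1)\ge d_2-d_1\ge\big(\tfrac1{18}-6\delta'\big)\varphi,\qquad\log(\beta/a)\ge(1-o(1))\log\varphi .$$
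Lemma 3(a) yields $g\le(1+o(1))\Gamma/(1-108\delta')\le(1+\delta/2)\Gamma$.

Since $1/L=o(\Gamma)$, (9) follows in all three cases. ∎

The width $\frac1{12}-\frac1{36}=\frac1{18}$ of the dispersion interval determines the constant in $\Gamma$. The polynomial used for (8) factors as $\prod_j(1-\tau_j\zeta)$. In exact arithmetic, the optimal rate is therefore also attained by the SKS update $Y\leftarrow Y+r$ with relaxation parameters, $Y\leftarrow Y+\tau_jr$, where $r=F-AP_\sigma^{-1}Y$. This iteration needs no inner products.

### 3.4 Convergence analysis: the unshifted preconditioner

Now let $\sigma=k^2$, so that $\zeta=1+D/(x+ia)$. The polynomials will have degree about $\varphi^2$, and Lemma 5 no longer supplies enough eigenvalues.

Let $D_0$ be the value of $D$ at $E_2=E_3=0$. Then $D_0=-(1+o(1))\varphi/12$ and $\operatorname{Im}D_0=O(\varphi/\kappa)$. Write $D=D_0(1-\chi)$. Since $\arg z=O(1/\kappa)$,
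$$\chi=\frac{32}{\kappa^4h^4}(c_2E_2-c_3E_3),\qquad c_2=1+o(1),\quad c_3=\tfrac45+o(1),\quad\operatorname{Im}c_j=O(1/\kappa),$$
where $c_2,c_3$ do not depend on the mode. Define a coordinate $X$ by $\zeta=1+D_0/(X+ia)$. For an eigenvalue,
$$(X+ia)(1-\chi)=x+ia. \tag{12}$$

**Lemma 6.** *Fix $C_1>0$ and put $\eta=\kappa^{-1/10}$. Let $X_*$ be real with $|X_*|\le C_1\varphi$, and put $J^2=\kappa^{29/20}(1+|X_*|)^{-1/2}$. For large $\kappa$, the disc $|X-X_*|\le\eta$ contains the coordinates of at least $c\eta J^2$ eigenvalues, at mutual distances at least $h^4$.*

*Proof.* Note that $c\kappa^{11/10}\le J^2\le\kappa^{29/20}$. Consider the modes with
$$\kappa/4\le m_1\le\kappa/2,\qquad2J\le m_2\le3J,\qquad1\le m_3\le J,\qquad|x-X_*|\le\eta/2 .$$

We first count them. Fix $m_3$. As $m_1$ runs through its range, $x$ decreases from above $c\kappa$ to below $-c\kappa$ in steps $\asymp1$. As $m_2$ runs through its range, $x$ decreases by $\asymp J^2/\kappa\gg1$ in steps $\asymp J/\kappa\ll\eta$. So for at least $cJ^2/\kappa$ values of $m_1$, the second sweep crosses $[X_*-1,X_*+1]$. Each of them gives at least $c\eta\kappa/J$ values of $m_2$. Summing over $m_3$ gives at least $c\eta J^2$ modes.

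For these modes $|\chi|\le CJ^2/\kappa^2$. By (12), $|X-x|\le C(1+|X_*|)J^2/\kappa^2\le C\kappa^{-1/5}$, so $X$ lies in the disc.

Suppose that two of the modes have $|X-X'|<h^4$, and let $\Delta$ denote differences between them. With $W=X+ia$, formula (12) gives
$$\Delta x=-W\Delta\chi+O(h^4).$$
We have $\operatorname{Im}(Wc_2)=a+o(1)$ and $\operatorname{Im}(Wc_3)=\frac45a+o(1)$. Taking imaginary parts gives $|\Delta E_2|\le|\Delta E_3|+Ch^4$. Taking real parts and using $|W|\le C\varphi$ then gives
$$|\Delta E_1|+|\Delta E_2|\le C(|\Delta E_3|+h^4). \tag{13}$$

Put $u=s_2+s_3$ and $v=s_2s_3$, so that $E_1=s_1+u$, $E_2=s_1u+v$ and $E_3=s_1v$. Then
$$(s_1-u')\Delta s_1=s_1\Delta E_1+\Delta v-\Delta E_2. \tag{14}$$
Both $v$ and $E_3$ are $O(h^4J^4)$, and $s_1-u'\asymp\kappa^2h^2$. Hence (13) and (14) give $|\Delta s_1|\le C\kappa^{9/10}h^2$. Consecutive values of $s_1$ differ by $\asymp\kappa h^2$, so $\Delta s_1=0$.

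Now $\Delta E_3=s_1\Delta v$ with $s_1=o(1)$, and (13), (14) give $\Delta v,\Delta u=O(h^4)$. Since $s_2-s_3=\sqrt{u^2-4v}\ge ch^2J^2$, it follows that $\Delta s_2,\Delta s_3=o(h^2)$. The two modes therefore coincide. ∎

**Theorem 2.** *Assume (2). There are $c,C,\kappa_0>0$, depending only on $a$, such that for $\kappa\ge\kappa_0$*
$$c\,e^{-Cn/\varphi^2}\le\rho_n(k^2)\le e^{-cn/\varphi^2},\qquad1\le n\le\kappa^{10/7}.$$
*The upper bound holds for all $n$, and it is achieved by SKS with one complex relaxation parameter.*

*Proof of the upper bound.* We first show that every eigenvalue satisfies
$$\operatorname{Re}\zeta+\frac\varphi a\operatorname{Im}\zeta\ge\frac{1+|\zeta|^2}{25}. \tag{15}$$
If $|x|\ge\kappa^{9/10}$, then $\zeta=(x+d)/x+O(\kappa^{-9/10})$, and (15) follows from Lemma 4(c). Otherwise Lemma 4 gives $|D|\le\varphi/10$ and
$$\frac\varphi a\operatorname{Im}\zeta=\frac\varphi a\cdot\frac{x\operatorname{Im}D-ad}{x^2+a^2}\ge\frac{\varphi^2}{40(x^2+a^2)}\ge2|\zeta-1|^2 .$$
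The left side of (15) is then at least $1-|\zeta-1|+2|\zeta-1|^2\ge(1+|\zeta|^2)/6$.

Take $\tau=t(a/\varphi^2-i/\varphi)$ with $t=a/(25(1+a^2))$. Then $|\tau|^2\le ta/(25\varphi^2)$, and (15) gives $|1-\tau\zeta|^2\le1-2ta/(25\varphi^2)$. Use $p=(1-\tau\zeta)^n$.

*Proof of the lower bound.* Let $p$ attain the minimum in (4), and write $\rho=\rho_n(k^2)$. The point $\zeta=0$ has coordinate $X_0=-D_0-ia$, with $\operatorname{Im}X_0=-a+o(1)$. Put $m=\lceil n/\varphi\rceil$ and
$$f(X)=p\Big(1+\frac{D_0}{X+ia}\Big)\Big(\frac X{X+ia}\Big)^n\Big(1+\frac{i(X-\operatorname{Re}X_0)}{\varphi}\Big)^{-m}.$$
Its poles are $-ia$, of order at most $2n$, and $\operatorname{Re}X_0+i\varphi$, of order at most $m$. By Lemma 1(b) with $L=(2+a)\varphi$, the supremum $M$ of $|f|$ on $\mathbb R$ is attained at some $X_*$ with $|X_*|\le C_1\varphi$.

Put $T=1+n/(1+X_*^2)$. Then $m/\varphi\le CT$, and Lemma 1(a) gives
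$$|f(X)|\le Me^{C_2\eta T}\qquad\text{for }|X-X_*|\le9\eta .$$
Let $\nu=\lceil C_2\eta T\rceil$. Since $n\le\kappa^{10/7}$ and $10/7<29/20$, Lemma 6 supplies $\nu$ nodes within $\eta$ of $X_*$, separated by $h^4\ge\kappa^{-6}$. At each node,
$$\Big|\frac X{X+ia}\Big|^2=1-\frac{a^2+2a\operatorname{Im}X}{|X+ia|^2}\le1-\frac c{1+X_*^2},$$
and the last factor of $f$ has modulus at most $e^{C\eta T}$. Hence $|f|\le C\rho e^{-cT}$ at the nodes.

Interpolate $f$ at these nodes by a polynomial of degree at most $\nu-1$. By Lagrange's formula, its modulus at $X_*$ is at most
$$\nu\kappa^{6(\nu-1)}\,C\rho e^{-cT}\le C\rho\,e^{C\eta T\log\kappa-cT}\le C\rho .$$
By Hermite's formula on the circle $|X-X_*|=9\eta$, the interpolation error at $X_*$ is at most $Me^{C_2\eta T}8^{-\nu}\le M/2$. Thus $M\le C\rho$.

Lemma 1(a) now gives $|f(X_0)|\le C\rho\,e^{Cn/\varphi^2}$. On the other hand, $p(0)=1$ and $|X_0|\ge|X_0+ia|$, so
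$$|f(X_0)|\ge(1+2a/\varphi)^{-m}\ge c\,e^{-Cn/\varphi^2}.$$
Comparing the two estimates proves the lower bound. ∎

### 3.5 Real wave numbers

Without damping we obtain a lower bound only. It uses the greedy approximation by squares of Bambah and Chowla [1].

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. If $k=\kappa>0$, $\kappa h\le c_0$, and $A$ and $P_{k^2}$ are nonsingular, then*
$$\rho_n(k^2)\ge\tfrac14\qquad\text{for }1\le n\le c_0\kappa^{15/4}h^2 .$$

*Proof.* If the range of $n$ is nonempty, then $\kappa^{7/4}\ge c_0^{-3}$, so $\kappa$ is large. Fix $t\in[-\frac12,\frac12]$ and consider the real quantity $\Psi=\Lambda-t\Lambda^p=(1-t)x+D$. It is positive at the mode $(1,1,1)$ and negative at $(\lfloor\kappa\rfloor,1,1)$. While all indices are at most $\kappa$, raising one of them from $j$ to $j+1$ lowers $\Psi$ by an amount $\asymp j/\kappa$.

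Starting at $(1,1,1)$, raise $m_1$, then $m_2$, then $m_3$, each as long as $\Psi$ stays nonnegative. After the first stage $\Psi\le C$. After the second, $m_2\le C\kappa^{1/2}$ and $\Psi\le C\kappa^{-1/2}$. After the third, $m_3\le C\kappa^{1/4}$ and $\Psi\le C\kappa^{-3/4}$.

The final mode has $E_2\le C\kappa^3h^4$, so $D\le-\varphi/13$ and $x=(\Psi-D)/(1-t)\ge\varphi/20$. Hence
$$|\zeta-t|=\Psi/x\le C/(\kappa^{15/4}h^2).$$
Apply Lemma 2 to the optimal polynomial $q=p$, with $\ell=L=1/(2K)$ and $\omega=(1+iX/L)^{-2}$. For small $c_0$ it gives $1=|p(0)|\le4\rho_n(k^2)$. ∎

## 4 Comparison of the methods

Let $n_\varepsilon(\sigma)$ be the least $n$ with $\rho_n(\sigma)\le\varepsilon$.

**Corollary 1.** *Assume (2) and $\log(1/\varepsilon)\le\kappa^{1/50}$. As $\varphi\to\infty$ and $\varepsilon\to0$,*
$$\min_\sigma n_\varepsilon(\sigma)\ \sim\ n_\varepsilon(\sigma_*)\ \sim\ \frac{e}{36\pi a}\,\varphi\log\varphi\,\log\frac1\varepsilon .$$
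*For $\kappa\ge\kappa_0(a)$ and $\varepsilon\le\varepsilon_0(a)$, one has $n_\varepsilon(k^2)\asymp\varphi^2\log(1/\varepsilon)$.*

*Proof.* The restriction on $\varepsilon$ gives $\Gamma^{-1}\log(1/\varepsilon)=o(\varphi\kappa^{1/4})$ and $\varphi^2\log(1/\varepsilon)=o(\kappa^{10/7})$. Apply Theorems 1 and 2. ∎

The orders in Corollary 1 do not require a contrived right hand side. Every sine coefficient of the unit point source at the node $(1,1,1)$ is at least $(2h)^{9/2}$, so its residuals satisfy $\|r_n\|_2\ge h^{9/2}\rho_n$. For the tolerance $\varepsilon=h^6$, this source therefore requires the same order of iterations as the worst case.

The factor $\log\varphi$ disappears if the adjoint may be used. Since $A$ and $P_\sigma$ are complex symmetric, this needs only the same solver and complex conjugation.

**Proposition 1.** *Assume (2) and let $\sigma_\circ=\kappa^2-\kappa\varphi/18+i\kappa\varphi/36$. As $\varphi\to\infty$, the spectral condition number of $AP_{\sigma_\circ}^{-1}$ is at most $(1+o(1))\varphi/(18a)$. Conjugate gradients on the normal equations (CGN) then reduces the residual by a factor $\varepsilon\in(0,1)$ in at most $(1+o(1))\frac{\varphi}{36a}\log\frac2\varepsilon$ steps.*

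*Proof.* Here $\mu=-\varphi/18$ and $\beta=\varphi/36$, and (10) still holds. If $x\ge-\kappa^{9/10}$, then
$$|\zeta|\le\frac{|x+\mu|+b+2a}{\sqrt{(x+\mu)^2+\beta^2}}\le\sqrt2+o(1),$$
$$\frac1{|\zeta|}\le1+\frac{|\Lambda^p-\Lambda|}{|\Lambda|}\le1+\frac{\sqrt{b^2+\beta^2}}{a_0}=(1+o(1))\frac{\sqrt2\,\varphi}{36a}.$$
For the other modes, Lemma 4(c) gives $\frac14-o(1)\le|\zeta|\le1+o(1)$. The matrix is normal, so this bounds its condition number $Q$. The last claim follows from the CGN estimate $\|r_n\|_2\le2\big(\frac{Q-1}{Q+1}\big)^n\|r_0\|_2$ (see [16]). ∎

Table 1 lists the orders given by Theorems 1, 2 and Proposition 1 for large $\varphi$ and a fixed small tolerance. Work means $N^3$ times the number of iterations. It omits the logarithmic factor of the FFT solver and the cost of orthogonalization.

**Table 1. Iterations and work under (2)**

| Method | Iterations | Work | Work at $h\asymp\kappa^{-7/6}$ |
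|---|---|---|---|
| GMRES, $\sigma=k^2$ | $\asymp\varphi^2$ | $\asymp\kappa^6h$ | $\asymp\kappa^{29/6}$ |
| GMRES, best $\sigma$ | $\asymp\varphi\log\varphi$ | $\asymp\kappa^3h^{-1}\log\varphi$ | $\asymp\kappa^{25/6}\log\kappa$ |
| CGN, $\sigma=\sigma_\circ$ | $O(\varphi)$ | $O(\kappa^3h^{-1})$ | $O(\kappa^{25/6})$ |

The grid required by the second order pollution rule has $\asymp\kappa^{27/6}$ points. In the first row, refinement reduces the number of iterations like $h^4$, faster than it increases the number of unknowns. The order of the work is smallest at $\varphi\asymp1$, where it is $\kappa^{27/6}$. Thus the unshifted iteration uses up the entire asymptotic saving in grid size offered by the sixth order scheme. The shifted methods retain a factor $\kappa^{1/3}$ of it, up to a logarithm.

## 5 Conclusions

For the weakly damped Dirichlet problem on the grids (2), we have found the best asymptotic GMRES rate available from a shifted seven-point solver, including its constant. Changing only the diagonal of the preconditioner lowers the worst-case count from order $\varphi^2$ to order $\varphi\log\varphi$. No shift removes the logarithm for GMRES, whereas CGN with a different shift does remove it.

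The results are asymptotic. We have not optimized the thresholds $\varphi_0$ and $\kappa_0$, and we have not tested the shifts numerically at moderate wave numbers. The model problem can also be solved directly by sine transforms, so the lower bounds measure the preconditioning strategy and not the complexity of (1). The proofs do not cover Sommerfeld-like conditions or variable coefficients, and Theorem 3 does not determine the exact count for real $k$.
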